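# Diverse Reasoning Stabilizes Retraining: Sharp Thresholds for Level-$k$ Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a learning platform differ in how many steps they think ahead. Zhu, Zrnic and Mendler-Dünner proved that retraining on a population of level-$k$ thinkers converges when the feedback strength $\rho=\epsilon\beta/\gamma$ is below one, the same condition as for myopic users. We show that a mix of reasoning levels relaxes this condition, with no change to the learner. Under the same regularity assumptions, global convergence extends to $\rho=1$ exactly when the levels present are aperiodic, with a rate that is sharp uniformly in $\rho$. Under an error bound it extends past $\rho=1$. We then turn to zero-sum interactions with arbitrary manipulation costs. There, two levels of reasoning give global linear convergence up to $\rho\approx1.46$ for every strongly convex loss, up to $\rho\approx 2.36$ when manipulation shifts the risk by an affine function, and for all $\rho<3$ when the risk is also quadratic. The constant $3$ is optimal over all populations, however deeply they reason.

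## 1 Introduction

A platform that retrains on its users' data chases a target that its own predictions move. When users react strongly, the chase need not end. A navigation service predicts that a road will be empty, drivers take it, the next model predicts a jam, and the drivers leave.

The standard guarantee against such behavior is a smallness condition. If the loss is $\gamma$-strongly convex and $\beta$-smooth and the data is $\epsilon$-sensitive to the model, retraining converges when $\rho=\epsilon\beta/\gamma<1$ (Perdomo et al., 2020). Zhu, Zrnic and Mendler-Dünner (2025) extended this guarantee to users who anticipate one another. When a fraction $\alpha_k$ of the users reasons at level $k$, they obtain the faster rate $(\sum_k\alpha_k\rho^k)^t$. They still require $\rho<1$.

Users who think to different depths, however, need not move in the same direction. Some drivers follow the forecast, while others expect it to be followed and avoid the road. The platform sees the aggregate, in which these reactions partly cancel. We ask how much feedback this cancellation can absorb.

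### 1.1 Our contributions

We first work under the regularity assumptions of Zhu et al. A *selfish equilibrium* is a model that is optimal for the users' best responses to it. A population is *aperiodic* if the differences between the levels present have greatest common divisor one. Any population containing two consecutive levels qualifies.

**Theorem 1 (Informal).** *Suppose that the population is aperiodic and a selfish equilibrium exists, and let $q=\sum_k\alpha_k\rho^k$. For every $\rho\le1$, retraining converges to a selfish equilibrium, and*
$$\|\theta_{t+1}-\theta_t\|=O\Big(q^t\big(1-q+t^{-1/2}\big)\Big)$$
*uniformly in $\rho$. Under an error bound with constant $\kappa$, retraining converges linearly for $q\le1+c/\kappa^2$, where $c>0$ depends only on the population.*

Contraction alone gives $O(q^t)$, which says nothing as $\rho\to1$. We show that aperiodicity is necessary. For populations of bounded depth, the rate and the order $\kappa^{-2}$ are both optimal.

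The gain is much larger when users and learner have opposing objectives.

**Theorem 2 (Informal).** *In a zero-sum interaction, a suitable mix of level-1 and level-2 thinkers makes retraining converge linearly, from any initial model and in any dimension, in the following ranges.*

| Setting | Level-2 fraction | Range |
|---|---|---|
| Any strongly convex loss | $1/3$ | $\rho<2\sqrt3-2$ |
| Manipulation shifts the risk by an affine function | $1-1/\sqrt3$ | $\rho<(3+\sqrt3)/2$ |
| The risk is also quadratic | $1/3$ | $\rho<3$ |

*Even in the last setting, no single-level population has this guarantee at $\rho=1$, and no population at all has it at $\rho=3$.*

The users' responses may be nonlinear in every row. The barrier at $3$ is a global phenomenon: near the equilibrium, a single Poisson population handles every $\rho$.

### 1.2 Background and related work

Strategic classification (Hardt et al., 2016) studies users who best-respond to a deployed model. Zhu et al. (2025) combine it with level-$k$ thinking (Nagel, 1995). We use their model and strengthen their retraining theorem, which is their Theorem 3, stated informally as their Theorem 1. Their results on coordination are not our subject.

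Much of the work on strong feedback changes the learner or the solution concept. Khorsandi et al. (2025) show that the rate $\rho^t$ is tight for ordinary retraining. In a $\chi^2$-based model, they raise the threshold to $2/\sqrt3$ by reusing past datasets. Anagnostides et al. (2026) give algorithms for approximate stability near $\rho=1$ and prove PPAD-hardness slightly above it. Farina and Perdomo (2026a,b) obtain stable mixtures of models without sensitivity assumptions. Hardt (2026) studies retraining under strong feedback through the presence of a stable signal. We keep ordinary retraining and a single deployed model, and stability comes from the population.

For the squared loss, level-$k$ retraining iterates a convex combination of powers of one map. Kirk (1971) studied such iterations for nonexpansive maps, with the identity among the powers, and $t^{-1/2}$ rates are known for averaged maps (Bravo and Cominetti, 2018). Here there is no identity term, and for general losses the update is not a convex combination. Aperiodicity is the familiar condition from Markov chains.

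Dmitrishin, Iacob and Stokolos (2019) use combinations of powers to stabilize fixed points *locally*. They compute the Jacobian and show that $K$ powers can handle negative multipliers of magnitude up to $\cot^2(\pi/4K)$. Anufriev, Duffy and Panchenko (2022) observe convergence under strong negative feedback in linear beauty contests and relate it to mixed cognitive levels. The idea that mixing depths can stabilize a system is therefore not ours. Our contribution is global guarantees for nonlinear responses, together with their limits.

At a technical level, two-level retraining with a quadratic risk is gradient descent with two alternating step sizes. This connects it to long-step methods (Grimmer, 2023; Altschuler and Parrilo, 2026), from which we borrow the practice of adding up smoothness inequalities across steps. Those works choose the steps for speed. Here the model fixes the long step, and we seek the boundary of convergence.

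## 2 Setup

**Learning platform.** Given a distribution $\mathcal D$, the learner deploys
$$\mathcal A(\mathcal D)=\arg\min_{\theta\in\Theta}\mathbb E_{z\sim\mathcal D}\,\ell(z,\theta),$$
where $\Theta\subseteq\mathbb R^d$ is nonempty, closed and convex. As usual, expectations are assumed to exist and to commute with $\nabla_\theta$.

**Strategic agents.** An agent with data $z_0\sim\mathcal D_0$ who expects the model $\theta$ reports $h_\theta(z_0)$. Let $\mathcal D_1(\theta)$ be the law of this report, and let $G\theta=\mathcal A(\mathcal D_1(\theta))$. Level-1 thinkers respond to the deployed model. Level-$k$ thinkers respond to the model that a level-$(k-1)$ population would induce, so their reports have law
$$\mathcal D_k(\theta)=\mathcal D_1(G^{k-1}\theta).$$
A *population* is a probability vector $\alpha=(\alpha_k)_{k\ge1}$. Its generating function is $p(s)=\sum_k\alpha_ks^k$.

**Equilibria and learning dynamics.** Retraining is the iteration
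$$\theta_{t+1}=T\theta_t,\qquad T\theta=\mathcal A\Big(\sum_k\alpha_k\mathcal D_k(\theta)\Big).$$
Fixed points of $T$ are *stable points*, and fixed points of $G$ are *selfish equilibria*. A selfish equilibrium is stable for every population.

**Regularity.** The following assumption is in force throughout.

**Assumption 1.** Each $\ell(z,\cdot)$ is differentiable and $\gamma$-strongly convex on $\mathbb R^d$. For $\theta\in\Theta$, the map $\nabla_\theta\ell(\cdot,\theta)$ is $\beta$-Lipschitz. The map $\mathcal D_1$ is $\epsilon$-Lipschitz in the Wasserstein-1 distance.

Write $\rho=\epsilon\beta/\gamma>0$, $q=p(\rho)$, and $F(\theta,x)=\mathbb E_{z\sim\mathcal D_1(x)}\nabla_\theta\ell(z,\theta)$. Our proofs use $\epsilon$ and $\beta$ only through the consequence
$$\|F(\theta,x)-F(\theta,x')\|\le\gamma\rho\,\|x-x'\|\qquad(\theta,x,x'\in\Theta).\tag{1}$$
A selfish equilibrium exists if $\rho<1$ or $\Theta$ is compact, by the fixed-point theorems of Banach and Brouwer. The theorem of Zhu et al. states that, for $\rho<1$, the stable point $\theta^*$ is unique and $\|\theta_t-\theta^*\|\le q^t\|\theta_0-\theta^*\|$.

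## 3 Aperiodic populations

Call $\alpha$ *aperiodic* if $\gcd\{k-k':\alpha_k\alpha_{k'}>0\}=1$. A single-level population is not aperiodic. We say that a selfish equilibrium $\theta^*$ satisfies an *error bound* with constant $\kappa\ge1$ if
$$\|\theta-\theta^*\|\le\kappa\,\|\theta-G\theta\|\qquad\text{for all }\theta\in\Theta.\tag{2}$$
For $\rho<1$ this holds automatically with $\kappa=1/(1-\rho)$. It can also hold when $\rho$ is large.

**Theorem 3 (Retraining with aperiodic populations).** *For every aperiodic $\alpha$ there are constants $C_\alpha$ and $c_\alpha\in(0,1]$, depending only on $\alpha$, such that the following holds for every selfish equilibrium $\theta^*$ and every $\theta_0\in\Theta$.*

*(a) If $\rho\le1$, then $\theta_t$ converges to a selfish equilibrium, $\|\theta_t-\theta^*\|\le q^t\|\theta_0-\theta^*\|$, and*
$$\|\theta_{t+1}-\theta_t\|\le C_\alpha\,q^t\Big(1-q+\frac1{\sqrt{t+1}}\Big)\|\theta_0-\theta^*\|.$$

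*(b) If (2) holds and $q\le1+c_\alpha/\kappa^2$, then*
$$\|\theta_{t+2}-\theta^*\|\le e^{-c_\alpha/\kappa^2}\|\theta_t-\theta^*\|.$$

Part (a) contains the theorem of Zhu et al. for these populations. Since $q^t(1-q)\le1/(t+1)$, it also shows that $O_\alpha(\delta^{-2})$ rounds bring the iterate gap below $\delta\|\theta_0-\theta^*\|$, however close $\rho$ is to one. No moment condition on $\alpha$ and no upper bound on the curvature of the loss is needed.

The proof examines when the contraction bound is nearly an equality. This forces all levels to have nearly the same effect on the learner's gradient at $\theta^*$. If levels $k$ and $k'$ agree, an auxiliary map has an approximate orbit of period $|k-k'|$, and aperiodicity turns these orbits into an approximate fixed point. All proofs are in Appendix A.

**Proposition 4 (Optimality).** *The following hold for the squared loss in the plane, with $\theta_0\ne\theta^*$.*

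*(a) If $\alpha$ is not aperiodic, some instance with $\rho=1$ satisfies an error bound and has $\|\theta_t-\theta^*\|$ constant.*

*(b) For every $\alpha$ and $\rho>1$, retraining diverges or is undefined on some instance.*

*(c) If all levels are at most $K$, then for every $\rho\le1$ and $t$, some instance has*
$$\|\theta_{t+1}-\theta_t\|\ge\frac{q^t}{8K}\Big(1-q+\frac1{\sqrt{t+1}}\Big)\|\theta_0-\theta^*\|.$$

*(d) If all levels are at most $K$, $\kappa\ge2K$ and $q\ge1+4K^2/\kappa^2$, then some instance satisfies (2) and has $\theta_t\not\to\theta^*$.*

## 4 Zero-sum interactions

By Proposition 4(b), convergence for $\rho>1$ requires some structure. We consider the adversarial case discussed by Zhu et al., in which the agents' utility is the learner's loss, and we allow an arbitrary cost of manipulation.

**Definition 1.** The interaction is *zero-sum* if, for some cost function $c$ with values in $(-\infty,\infty]$,
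$$h_\theta(z_0)\in\arg\max_z\ \{\ell(z,\theta)-c(z_0,z)\}.$$

The cost does not depend on $\theta$, so the learner minimizes the objective that the agents maximize. Such an interaction has a unique selfish equilibrium $\theta^*$, which satisfies (2) with $\kappa=1+\sqrt\rho$ (Lemma 10). Theorem 3(b) therefore gives the following.

**Corollary 1.** *In a zero-sum interaction with an aperiodic population, retraining converges linearly whenever $q\le1+c_\alpha/9$. In particular, every aperiodic population of bounded depth tolerates some $\rho>1$.*

With two levels we obtain explicit ranges, which depend on how manipulation enters the risk.

**Definition 2.** Manipulation is *affine* if $\Theta=\mathbb R^d$ and the risks under any two distributions $\mathcal D_1(x)$ and $\mathcal D_1(x')$ differ by an affine function of $\theta$.

**Example 1 (Label modifications).** Take a regularized generalized linear model with features $\xi$, label $y$ and loss
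$$\ell((\xi,y),\theta)=\Lambda(\langle\xi,\theta\rangle)-y\langle\xi,\theta\rangle+\tfrac\gamma2\|\theta\|^2,$$
where $\Lambda$ is convex. If agents can modify only their labels, manipulation is affine, whatever the cost. Condition (1) holds when features are bounded and reported labels are uniformly Lipschitz in the model. For ridge regression the risks are also quadratic.

**Theorem 5 (Retraining with two levels).** *Consider a zero-sum interaction with $\alpha_1=1-a$ and $\alpha_2=a$, where $0<a<1$. Suppose that one of the following holds:*

*(a) $(1-a)^2\rho+a^2(1+\rho^2)<1$;*

*(b) manipulation is affine and $\rho\max\{a,\ 2(1-a)^2/(2-a)\}<1$;*

*(c) manipulation is affine, the risks are quadratic, and $\rho\max\{a,\ 1-2a\}<1$.*

*Then there is $\eta>0$, depending only on $a$ and $\rho$, such that from every $\theta_0$,*
$$\|\theta_t-\theta^*\|=O\big((1+\eta/\rho)^{-t/2}\big).$$

Taking $a=1/3$ in (a) and (c), and $a=1-1/\sqrt3$ in (b), gives the table in Theorem 2.

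The proof does not track distances. It tracks the utility that the population would receive if everyone committed to the strategy $h_{\theta_t}$ and the learner then retrained. We show that this utility increases in every round until equilibrium, although no agent is trying to increase it.

One might expect further levels to extend these ranges indefinitely. They cannot.

**Theorem 6 (Limits of diversity).** *Let $\alpha$ be any population, and let $a$ be its total mass on even levels. If $\rho\max\{a,1-2a\}\ge1$, there is a one-dimensional zero-sum interaction, with squared loss and affine manipulation, in which $T$ has a second stable point or a cycle of period two. In particular, this holds for every population when $\rho\ge3$.*

Thus condition (c) of Theorem 5 is exact for every $a$, and condition (b) is exact for $a\ge1-1/\sqrt3$. Too few even-level thinkers leave an oscillation undamped. Too many sustain a stable point at which the agents respond to a model that is never deployed.

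This also delimits the conclusion of Zhu et al. that depth of reasoning does not affect utility at stability. Under Theorem 3 or 5, every stable point is a selfish equilibrium. All levels act alike there, so their conclusion extends. At the second stable point of Theorem 6, the population is strictly worse off.

## 5 Local convergence

The barrier at $3$ disappears if retraining starts near the equilibrium. Suppose that $T$ is differentiable at an interior fixed point $\theta^*$, with a Jacobian of spectral radius $\sigma<1$. Ostrowski's theorem then gives $\limsup_t\|\theta_t-\theta^*\|^{1/t}\le\sigma$ from all nearby initial models (Ortega and Rheinboldt, 1970, §10.1).

**Proposition 7 (Local stabilization).** *Let $\theta^*$ be an interior selfish equilibrium, let $F$ be differentiable at $(\theta^*,\theta^*)$, and consider populations with $q<\infty$. Then $G$ has a Jacobian $J$ at $\theta^*$, and $T$ has Jacobian $p(J)$. Moreover:*

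*(a) Some population achieves $\sigma<1$ if and only if $J$ has no eigenvalue in $[1,\infty)$.*

*(b) In a zero-sum interaction, the population $\alpha_k\propto\tau^k/k!$ achieves $\sigma\le1/(e^\tau-1)$ for every $\rho$.*

For finite combinations of powers, the formula $p(J)$ is Lemma 3.1 of Dmitrishin et al. (2019). Their nonnegative-weight construction cancels multipliers in the left half-plane, and (a) completes it. Poisson frequencies with $\tau\approx1.5$ were proposed by Camerer, Ho and Chong (2004) in a related model of beliefs. That value gives $\sigma<0.29$.

## 6 Conclusion

The distribution of reasoning levels affects whether retraining converges, as well as how fast. Aperiodicity is exactly what is needed to reach $\rho=1$. In zero-sum interactions with affine manipulation and quadratic risk, the best threshold is $3$, and two levels attain it.

We have not determined the best threshold for the two larger zero-sum classes. It lies in $[2\sqrt3-2,\,3]$ for general losses and in $[(3+\sqrt3)/2,\,3]$ for affine manipulation. We also have not optimized the dependence of $C_\alpha$ and $c_\alpha$ on the population.

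## References

- J. Altschuler and P. Parrilo (2026). Stepsize hedging: an alternative mechanism for accelerating gradient descent. arXiv:2605.31386.
- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
- M. Anufriev, J. Duffy and V. Panchenko (2022). Learning in two-dimensional beauty contest games: theory and experimental evidence. *Journal of Economic Theory*.
- M. Bravo and R. Cominetti (2018). Sharp convergence rates for averaged nonexpansive maps. *Israel Journal of Mathematics*.
- C. Camerer, T.-H. Ho and J.-K. Chong (2004). A cognitive hierarchy model of games. *Quarterly Journal of Economics*.
- D. Dmitrishin, I. E. Iacob and A. Stokolos (2019). Average predictive control for nonlinear discrete dynamical systems. arXiv:1906.02925.
- G. Farina and J. C. Perdomo (2026a). The stability of online algorithms in performative prediction. arXiv:2602.24207.
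- G. Farina and J. C. Perdomo (2026b). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- B. Grimmer (2023). Provably faster gradient descent via long steps. arXiv:2307.06324.
- M. Hardt (2026). Retraining seeks stable signals. arXiv:2607.15623.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters (2016). Strategic classification. *ITCS*.
- P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien and G. Gidel (2025). Tight lower bounds and improved convergence in performative prediction. *NeurIPS*.
- W. A. Kirk (1971). On successive approximations for nonexpansive mappings in Banach spaces. *Glasgow Mathematical Journal*.
- R. Nagel (1995). Unraveling in guessing games: an experimental study. *American Economic Review*.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- J. Ortega and W. Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press.
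- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt (2020). Performative prediction. *ICML*.
- H. Zhu, T. Zrnic and C. Mendler-Dünner (2025). Look-ahead reasoning on learning platforms. arXiv:2511.14745.

## A Proofs

We divide the loss and the cost by $\gamma$, so that $\gamma=1$. The letters $x$ and $y$ denote models.

### A.1 Auxiliary results

**Lemma 8.** *Let $f,\tilde f$ be differentiable and 1-strongly convex, with minimizers $\theta,\tilde\theta$ over $\Theta$. Put $\Delta=\theta-\tilde\theta$ and $b=\nabla\tilde f(\tilde\theta)-\nabla f(\tilde\theta)$. Then $\|\Delta\|^2\le\langle b,\Delta\rangle$, or equivalently,*
$$\|\Delta\|^2+\|b-\Delta\|^2\le\|b\|^2.$$

*Proof.* Optimality gives $\langle\nabla f(\theta),\Delta\rangle\le0\le\langle\nabla\tilde f(\tilde\theta),\Delta\rangle$. Hence $\|\Delta\|^2\le\langle\nabla f(\theta)-\nabla f(\tilde\theta),\Delta\rangle\le\langle b,\Delta\rangle$. ∎

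Dropping the term $\|b-\Delta\|^2$ and using (1) shows that $G$ is $\rho$-Lipschitz, and then that $T$ is $q$-Lipschitz. This is the argument of Perdomo et al. and Zhu et al. The next lemma keeps that term.

**Lemma 9.** *For every aperiodic $\alpha$ there is $M\ge1$ such that, whenever $q\in[1/2,2]$ and $0$ is a selfish equilibrium, every $x\in\Theta$ satisfies*
$$\|Tx-GTx\|^2+\|Tx-T^2x\|^2\le M\Big(\|x\|^2-q^{-4}\|T^2x\|^2+(1-q)^2\|x\|^2\Big).$$

*Proof.* The number $\rho$ lies between $1$ and $q$, so $\rho\in[1/2,2]$ and $|1-\rho|\le|1-q|$. Fix a finite set $L$ of levels with positive mass whose differences have greatest common divisor one. We write $\lesssim$ for inequality up to a factor depending only on $\alpha$.

Define $N(x)=F(0,0)-F(0,\Pi x)$, where $\Pi$ is the projection onto $\Theta$. By (1), $N$ is $\rho$-Lipschitz on $\mathbb R^d$, and $N(0)=0$.

*Step 1: the slack in the contraction bound.* Let $x_k=G^kx$, $b_k=N(x_{k-1})$ and $y=Tx$. Lemma 8, with $\tilde f$ the risk under $\mathcal D_1(0)$, gives
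$$\|x_k\|^2+\|b_k-x_k\|^2\le\|b_k\|^2\le\rho^2\|x_{k-1}\|^2,\qquad\|y\|^2\le\Big\langle\sum_k\alpha_kb_k,\,y\Big\rangle.$$
Dividing the first chain by $\rho^{2k}$ and telescoping,
$$\|\rho^{-k}b_k\|^2+\sum_{1\le j<k}\rho^{-2j}\|b_j-x_j\|^2\le\|x\|^2.$$
The weights $w_k=\alpha_k\rho^k/q$ sum to one. Expanding the square and using the inequality for $y$,
$$\sum_kw_k\|\rho^{-k}b_k-y/q\|^2\le\sum_kw_k\|\rho^{-k}b_k\|^2-q^{-2}\|y\|^2.$$
Together these give
$$\sum_kw_k\Big(\|\rho^{-k}b_k-y/q\|^2+\sum_{1\le j<k}\rho^{-2j}\|b_j-x_j\|^2\Big)\le\|x\|^2-q^{-2}\|Tx\|^2=:D(x).\tag{3}$$

*Step 2: the levels nearly agree.* Put $\delta(x)=\sqrt{D(x)}+|1-q|\,\|x\|$. For $k\in L$ we have $w_k\ge\alpha_k2^{-k-1}$ and $|\rho^k-q|\lesssim|1-q|$. Also $\|y\|\le q\|x\|$. So (3) implies
$$\|b_k-y\|\lesssim\delta(x)\quad(k\in L),\qquad\|b_j-x_j\|\lesssim\delta(x)\quad(1\le j<\max L).\tag{4}$$
We have $Nx=b_1$ and $\|N^{j+1}x-b_{j+1}\|\le\rho\,(\|N^jx-b_j\|+\|b_j-x_j\|)$. Induction and (4) yield
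$$\|N^kx-Tx\|\lesssim\delta(x)\qquad(k\in L).\tag{5}$$

*Step 3: aperiodicity.* For $k<k'$ in $L$, (5) gives
$$\|N^{k'-k}y-y\|\le\rho^{k'-k}\|y-N^kx\|+\|N^{k'}x-y\|\lesssim\delta(x).$$
Since $\|N^{n+n'}y-y\|\le\rho^n\|N^{n'}y-y\|+\|N^ny-y\|$, the same bound holds for any fixed sum of such differences. By Bézout's identity, there is $n\ge0$, depending only on $L$, such that $n$ and $n+1$ are both such sums (the empty sum is allowed). Therefore
$$\|Ny-y\|\le\rho\|y-N^ny\|+\|N^{n+1}y-y\|\lesssim\delta(x).$$

*Step 4: the next round.* Apply (4) with $j=1$, and (5) with some $k\in L$, starting from $y$ in place of $x$. This gives $\|Gy-Ny\|+\|Ty-N^ky\|\lesssim\delta(y)$. As $\|N^ky-y\|\lesssim\|Ny-y\|$, Step 3 implies
$$\|y-Gy\|+\|y-Ty\|\lesssim\delta(x)+\delta(y).$$
Square this, and use $\|y\|\le2\|x\|$ and $D(x)+q^{-2}D(y)=\|x\|^2-q^{-4}\|T^2x\|^2$. ∎

For a zero-sum interaction, define
$$f_x(\theta)=\mathbb E\big[\ell(h_x(z_0),\theta)-c(z_0,h_x(z_0))\big],\qquad\Psi(\theta)=f_\theta(\theta),\qquad V(x)=f_x(Gx)=\min_\Theta f_x.$$
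Each $f_x$ is 1-strongly convex with gradient $F(\cdot,x)$. By (1), $f_x-f_{x'}$ is $\rho\|x-x'\|$-Lipschitz on $\Theta$. The function $V$ is the commitment utility described after Theorem 5.

**Lemma 10.** *In a zero-sum interaction,*
$$0\le\Psi(\theta)-f_x(\theta)\le\tfrac\rho2\|\theta-x\|^2\qquad(x,\theta\in\Theta).\tag{6}$$
*There is a unique selfish equilibrium $\theta^*$, and $E(x):=\Psi(\theta^*)-V(x)$ satisfies*
$$\tfrac12\|Gx-\theta^*\|^2\le E(x)\le\tfrac\rho2\|x-Gx\|^2.\tag{7}$$
*In particular, (2) holds with $\kappa=1+\sqrt\rho$.*

*Proof.* The lower bound in (6) is the best-response property. For the upper bound, let $u_j=x+\frac jn(\theta-x)$. The function $f_{u_j}-f_{u_{j-1}}$ is nonpositive at $u_{j-1}$, so
$$f_{u_j}(\theta)-f_{u_{j-1}}(\theta)\le\rho\,\|u_j-u_{j-1}\|\,\|\theta-u_{j-1}\|=\rho\,\frac{n-j+1}{n^2}\|\theta-x\|^2.$$
Sum over $j=1,\dots,n$ and let $n\to\infty$.

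On $\Theta$, the function $\Psi=\sup_xf_x$ is lower semicontinuous and 1-strongly convex. It thus has a unique minimizer $\theta^*$. By (6), $\Psi$ and $f_x$ have the same derivatives at $x$ in all feasible directions. So $x$ minimizes $\Psi$ exactly when it minimizes $f_x$, that is, when $Gx=x$.

Finally, (7) follows from
$$V(x)+\tfrac12\|Gx-\theta^*\|^2\le f_x(\theta^*)\le\Psi(\theta^*)\le\Psi(Gx)\le V(x)+\tfrac\rho2\|x-Gx\|^2,$$
and (2) follows from (7) and the triangle inequality. ∎

### A.2 Proof of Theorem 3 and Corollary 1

Translate so that $\theta^*=0$.

**(a)** Since $T$ is $q$-Lipschitz, the sequences $e_t=q^{-2t}\|\theta_t\|^2$ and $g_t=q^{-t}\|\theta_{t+1}-\theta_t\|$ are nonincreasing. This gives the distance bound. It also gives $g_t\le2\|\theta_0\|$, which proves the gap bound when $t=0$ or $q<1/2$.

Otherwise, Lemma 9 gives $g_{s+1}^2\le4M\big(e_s-e_{s+2}+(1-q)^2e_0\big)$. Summing over $0\le s<t$,
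$$t\,g_t^2\le4M\big(2+t(1-q)^2\big)\|\theta_0\|^2,$$
which is the gap bound.

If $\rho<1$, then $\theta_t\to0$. If $\rho=1$, summing Lemma 9 shows that $\|\theta_t-G\theta_t\|\to0$. The bounded sequence $(\theta_t)$ therefore has a cluster point that is a selfish equilibrium. The distance to this point is nonincreasing, so the whole sequence converges to it.

**(b)** Take $c_\alpha=1/(80M)$. The case $q<1/2$ is immediate. Otherwise, put $m=4M\kappa^2$. By (2) and Lemma 9,
$$q^{-4}\|T^2x\|^2\le q^{-2}\|Tx\|^2\le4\kappa^2\|Tx-GTx\|^2\le m\Big(\big(1+(1-q)^2\big)\|x\|^2-q^{-4}\|T^2x\|^2\Big).$$
Hence
$$\|T^2x\|^2\le\frac m{m+1}\,q^4\big(1+(1-q)^2\big)\|x\|^2.$$
If $q\le1$, then $q^4(1+(1-q)^2)\le1$. If $1\le q\le1+c_\alpha/\kappa^2=1+1/(20m)$, this factor is at most $q^5\le e^{1/(4m)}$. Also $m/(m+1)\le e^{-1/(2m)}$. So $\|T^2x\|\le e^{-1/(8m)}\|x\|$, and $1/(8m)\ge c_\alpha/\kappa^2$.

In Corollary 1 we have $\rho\le\max\{1,q\}\le2$. Lemma 10 then allows $\kappa=3$ in part (b). ∎

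### A.3 Proof of Proposition 4

Identify the plane with $\mathbb C$. Take $\ell(z,\theta)=\frac12|z-\theta|^2$ and $h_\theta\equiv\lambda\theta$ with $\lambda=\rho e^{i\omega}$. This is the best response for the utility $-|z-\lambda\theta|^2$. Then $\beta=\gamma=1$, $\epsilon=\rho$, $\theta^*=0$ and $T\theta=p(\lambda)\theta$. The error bound holds whenever $\kappa|1-\lambda|\ge1$.

**(a)** All levels present are congruent modulo some $n\ge2$. With $\lambda=e^{2\pi i/n}$ we get $|p(\lambda)|=1$.

**(b)** Take $\omega=0$. Then $T\theta=q\theta$ with $q>1$, and the mixture has no finite mean if $q=\infty$.

For the remaining parts, note that
$$q\ge|p(\lambda)|\ge\operatorname{Re}p(\lambda)\ge q\,(1-K^2\omega^2/2).$$

**(c)** Take $\omega=1/(K\sqrt{t+1})$. Bernoulli's inequality gives $|p(\lambda)|^t\ge q^t/2$. Since $\sin k\omega\ge\omega/2$ for $1\le k\le K$,
$$|1-p(\lambda)|\ge\max\{1-q,\ q\omega/2\}\ge(1-q+\omega)/4.$$
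Now use $|\theta_{t+1}-\theta_t|=|p(\lambda)|^t\,|1-p(\lambda)|\,|\theta_0|$.

**(d)** Here $\rho>1$. Take $\omega=\arcsin(1/\kappa)\le2/\kappa$, so that $|1-\lambda|\ge\rho\sin\omega\ge1/\kappa$. With $u=2K^2/\kappa^2\le1/2$, we get $|p(\lambda)|\ge(1+2u)(1-u)\ge1$. ∎

### A.4 Proof of Theorem 5

Fix $x\in\Theta$ and write $x_1=Gx$, $y=Tx$ and $y_1=Gy$. In each case we prove
$$V(y)-V(x)\ge\tfrac\eta2\|y-y_1\|^2.\tag{8}$$
This suffices. By (7) and (8), $E(x)-E(y)\ge(\eta/\rho)E(y)$, so $E(\theta_t)\le(1+\eta/\rho)^{-t}E(\theta_0)$. By (2), (8) and $E\ge0$,
$$\|\theta_{t+1}-\theta^*\|^2\le\frac{2(1+\sqrt\rho)^2}{\eta}\,E(\theta_t).$$

**Case (a).** Let $r=\|y-y_1\|$ and $r'=\|y-x_1\|$. The model $y$ minimizes the 1-strongly convex function $(1-a)f_x+af_{x_1}$, so
$$\tfrac12r^2\le(1-a)\big[f_x(y_1)-f_x(y)\big]+a\big[f_{x_1}(y_1)-f_{x_1}(y)\big].$$
For the first bracket, (6) and strong convexity give
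$$f_x(y_1)\le\Psi(y_1)\le V(y)+\tfrac\rho2r^2,\qquad f_x(y)\ge V(x)+\tfrac12r'^2.$$
For the second, the Lipschitz bound on $f_{x_1}-f_y$ gives
$$f_{x_1}(y_1)-f_{x_1}(y)\le f_y(y_1)-f_y(y)+\rho rr'\le-\tfrac12r^2+\rho rr'.$$
Substituting,
$$2(1-a)\big(V(y)-V(x)\big)\ge\big(1+a-(1-a)\rho\big)r^2+(1-a)r'^2-2a\rho rr'.$$
Minimizing the right side over $r'$ proves (8) with
$$\eta=\frac{1-(1-a)^2\rho-a^2(1+\rho^2)}{(1-a)^2}.$$

**Cases (b) and (c).** In case (c), all risks share one Hessian $H\succeq I$. The change of variables $\theta\mapsto H^{1/2}\theta$ makes this Hessian the identity and preserves (1), and hence Lemma 10. So we assume $H=I$ in that case.

We use a standard fact (Nesterov, 2004, Theorem 2.1.5). A convex function $\varphi$ on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies
$$\tfrac1{2L}\|\nabla\varphi(u)-\nabla\varphi(u')\|^2\le\varphi(u)-\varphi(u')-\langle\nabla\varphi(u'),u-u'\rangle\le\tfrac L2\|u-u'\|^2.\tag{9}$$
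Adding the lower bound to its counterpart with $u,u'$ exchanged gives *cocoercivity*:
$$\langle\nabla\varphi(u)-\nabla\varphi(u'),u-u'\rangle\ge\tfrac1L\|\nabla\varphi(u)-\nabla\varphi(u')\|^2.$$

*Step 1: a formula for $V$.* Let $R=f_0$ and $\phi=\Psi-R$. Since manipulation is affine,
$$f_x(\theta)=R(\theta)+\phi(x)+\langle g(x),\theta-x\rangle$$
for some vector $g(x)$. By (6), $\phi$ is convex with gradient $g$. By (1), $g$ is $\rho$-Lipschitz.

Define $S(u)=-\min_\theta\{R(\theta)+\langle u,\theta\rangle\}$. Up to a reflection, this is the conjugate of a 1-strongly convex function. So $S$ is convex with 1-Lipschitz gradient, and the minimizer in its definition is $-\nabla S(u)$. We have
$$V(x)=\phi(x)-\langle g(x),x\rangle-S(g(x)).$$

*Step 2: one round of retraining.* Put
$$g_0=g(x),\qquad w=g(x_1)-g_0,\qquad v=g(y)-g_0,\qquad s=x_1-y,\qquad e=aw-s.$$
Then
$$x_1=-\nabla S(g_0),\qquad y=-\nabla S(g_0+aw),\qquad y_1=-\nabla S(g_0+v).$$
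Cocoercivity of $\nabla S$ gives $\langle e,s\rangle\ge0$ and $\|s\|\le a\|w\|$. In case (c), $\nabla S$ is a translation, so $e=0$.

Since $w-v=g(x_1)-g(y)$, we have $\|w-v\|\le\rho\|s\|\le a\rho\|w\|$. Thus $\|v\|\ge(1-a\rho)\|w\|$, and
$$\|y-y_1\|\le\|v-aw\|\le\frac{2\|v\|}{1-a\rho}.\tag{10}$$
Cocoercivity of $g$, together with $1/\rho>a$, gives $\langle s-a(w-v),\,w-v\rangle\ge0$. Substituting $aw=s+e$ turns this into
$$\langle s,v\rangle\ge a\|v\|^2-2\langle e,v\rangle+\tfrac1a\|e\|^2+\tfrac1a\langle e,s\rangle.\tag{11}$$

*Step 3: the gain in utility.* By Step 1,
$$V(y)-V(x)=\big[\phi(y)-\phi(x)-\langle g_0,y-x\rangle\big]-\langle v,y\rangle+S(g_0)-S(g_0+v).$$
By (9), the bracket is at least $\|v\|^2/(2\rho)$. Applying (9) to $S$ at the base point $g_0+aw$,
$$S(g_0)\ge S(g_0+aw)+\langle y,aw\rangle+\tfrac12\|s\|^2,$$
$$S(g_0+v)\le S(g_0+aw)-\langle y,v-aw\rangle+\tfrac12\|v-aw\|^2.$$
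The terms linear in $y$ cancel. Using $aw=s+e$ and then (11),
$$\begin{aligned}
2\big(V(y)-V(x)\big)&\ge\tfrac1\rho\|v\|^2+\|s\|^2-\|v-aw\|^2\\
&=\tfrac1\rho\|v\|^2-\|v-e\|^2+2\langle s,v\rangle-2\langle e,s\rangle\\
&\ge\big(\tfrac1\rho-1+2a\big)\|v\|^2-2\langle e,v\rangle+\big(\tfrac2a-1\big)\|e\|^2+\big(\tfrac2a-2\big)\langle e,s\rangle.
\end{aligned}$$
In case (c), the last three terms vanish. In case (b), the last term is nonnegative, and the two before it sum to at least $-\frac a{2-a}\|v\|^2$. So $2(V(y)-V(x))\ge(1/\rho-m)\|v\|^2$, where
$$m=1-2a\ \text{ in case (c)},\qquad m=1-2a+\frac a{2-a}=\frac{2(1-a)^2}{2-a}\ \text{ in case (b)}.$$
By hypothesis, $1/\rho>m$. With (10), this proves (8) for $\eta=\frac14(1/\rho-m)(1-a\rho)^2$. ∎

### A.5 Proof of Theorem 6

Take $\Theta=\mathbb R$, $z_0=0$ and $\ell(z,\theta)=\frac12(z-\theta)^2$. For $\mu\in[1,\rho]$ and a compact interval $I\ni0$, let the cost be $\frac12(1+1/\mu)z^2$ on $I$ and infinite elsewhere.

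The best response to $\theta$ is the projection of $-\mu\theta$ onto $I$, and this is also $G\theta$. Assumption 1 holds with $\beta=\gamma=1$ and $\epsilon=\rho$, and manipulation is affine. The selfish equilibrium is $0$, and $T=\sum_k\alpha_kG^k$.

*Suppose $a\rho\ge1$.* Choose $\mu=1/a$ and $I=[-\mu,\mu^2]$. Then $G^k(1)$ equals $-\mu$ for odd $k$ and $\mu^2$ for even $k\ge2$. Hence
$$T(1)=-(1-a)\mu+a\mu^2=1,$$
so $1$ is a second stable point. An agent who reports $z$ there has utility $\frac12-z-z^2/(2\mu)$. The population average is $-\mu(1+\mu)/2$, compared with $0$ at the selfish equilibrium.

*Suppose $(1-2a)\rho\ge1$.* Choose $\mu=1/(1-2a)$ and $I=[-\mu,\mu]$. Then $G^k(1)=(-1)^k\mu$ for $k\ge1$, so $T(1)=-(1-2a)\mu=-1$. By symmetry, $T(-1)=1$.

Finally, $\max\{a,1-2a\}\ge1/3$ for every $a$. ∎

### A.6 Proof of Proposition 7

Translate so that $\theta^*=0$. Since this point is interior, $F(0,0)=0$. Write
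$$F(y,x)=H(y-Jx)+o(\|x\|+\|y\|),$$
where $H\succeq I$ is the Hessian of the equilibrium risk at $0$.

For small $x$, both $Gx$ and $Tx$ are $O(\|x\|)$ and hence interior. From $F(Gx,x)=0$ we get $Gx=Jx+o(\|x\|)$, and so $\|J\|\le\rho$. The first-order condition for $Tx$ is
$$0=F(Tx,0)+\sum_k\alpha_k\big[F(Tx,G^{k-1}x)-F(Tx,0)\big].$$
For fixed $k$, the bracket equals $-HJ^kx+o(\|x\|)$, and its norm is always at most $\rho^k\|x\|$. Since $q<\infty$, dominated convergence gives $Tx=p(J)x+o(\|x\|)$. Thus $\sigma$ is the maximum of $|p(\lambda)|$ over the eigenvalues $\lambda$ of $J$.

**(a)** If $\lambda\ge1$, then $p(\lambda)\ge1$ for every population. If $0\le\lambda<1$, then $0\le p(\lambda)<1$ for every population.

If $\lambda\notin[0,\infty)$, the directions of the powers $\lambda^k$, $k\ge1$, are either dense in the circle or comprise all $n$th roots of unity for some $n\ge2$. In both cases $0$ is a finite convex combination of these powers. So some population of bounded depth has a generating function that vanishes at $\lambda$. Multiply $s$ by one such function for each eigenvalue outside $[0,\infty)$. The product is the generating function of a population, and it vanishes at all of these eigenvalues.

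**(b)** By (6), the function $\Psi-f_0$ has gradient $F(\theta,\theta)-F(\theta,0)$ near $0$ and is minimized at $0$. Its Hessian there, $-HJ$, is therefore symmetric and positive semidefinite. So all eigenvalues of $J$ are real and nonpositive. For $\lambda\le0$,
$$|p(\lambda)|=\frac{1-e^{\tau\lambda}}{e^\tau-1}\le\frac1{e^\tau-1}.\qquad∎$$
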